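# Sharp thresholds for asymptotically perfect classification with many classes and many spikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Chang, Ahn and Jung (2024) proved that a negatively ridged nearest centroid rule is asymptotically perfect under a spiked covariance model. Their theorem fixes the numbers of classes and spikes, assumes a common covariance, and requires squared class separations of the order of the dimension $p$. We determine the separation that is actually needed, including its constant, when the number of classes $K$ grows at any rate with $\log K=o(p)$ and the class sizes stay bounded. For Gaussian classes of size $r$ with $N=K(r-1)$ within-class degrees of freedom and $m$ unknown strong spikes, the threshold is
$$\frac{2N}{N-m}\Big\{\Big(\frac2r+\frac1{r^2}\Big)\,\omega^2\log K\Big\}^{1/2},$$
where $\omega^2\asymp p$ is the sum of the squared tail eigenvalues and $m$ may be proportional to $N$. A linear rule is asymptotically perfect above the threshold, and the worst-case error of every rule tends to one below it. For a fixed number of spikes we also find the sharp threshold under heterogeneous, non-Gaussian noise. Finally, for fixed $K$ we estimate a second data piling subspace under unequal tail eigenvalues, which Kim et al. left open.

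**Keywords** Data piling · HDLSS · Many classes · Minimax threshold · Negative ridge

## 1 Introduction

When the dimension $p$ exceeds the sample size $n$, there are directions on which the training data of each class project to one point (Ahn & Marron, 2010). Under a spiked covariance model, independent test data usually do not pile on these directions. Chang et al. (2021) found that a negative ridge parameter restores the piling of test data as $p\to\infty$, and called this *second data piling* (SDP).

Kim et al. (2024) developed the multi-category theory. Their main result, Theorem 4, says that a bias-corrected nearest centroid rule on an estimated SDP subspace has vanishing error. It assumes that the number of classes $K$ and the number of spikes $m$ are fixed, that the classes share a covariance matrix, and that the squared distances between class means outside the leading eigenspace are of order $p$.

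In identification problems there are many classes, each observed a few times, and they share many sources of nuisance variation. We ask how far apart the classes must then be, and how much is lost by not knowing the spikes or the class-wise noise levels.

### 1.1 Related work

**Classification under strong spikes** Aoshima and Yata (2019) and Nakayama (2026) remove estimated spikes in binary problems with growing class sizes. Ishii (2020) treats one spike with fixed class sizes. Kim et al. (2022) use data splitting to obtain SDP and perfect classification for two classes with unequal tail eigenvalues. These works keep the number of classes fixed and do not give a minimax separation threshold.

**Many classes** The closest result for growing $K$ is that of Abramovich and Pensky (2019). For a known covariance, classes of size $r$ and $\log K=o(p)$, their sufficient squared Mahalanobis separation is asymptotic to $8(1+1/r)(p\log K/r)^{1/2}$. They argue that this order is needed, although the minimax lower bound that they prove is of order $\log K$. For an unknown covariance they require fewer relevant features than observations. In the related problem of matching two noisy point sets with isotropic noise, Collier and Dalalyan (2016) obtain the order $(p\log K)^{1/2}$ up to constants, and Kunisky and Niles-Weed (2022) study thresholds for random points. The order of our thresholds is therefore familiar. What is new is their exact value under unknown spikes and unequal tails, with no restriction on $p/n$.

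**Bias correction** The negative ridge comes from Chang et al. (2021) and Kim et al. (2024); see Kobak et al. (2020) for regression. It is closely related to the noise-reduction method of Yata and Aoshima (2012). In the heterogeneous case we use the unbiased distances of Chan and Hall (2009) and Aoshima and Yata (2014), together with the cross-data idea of Yata and Aoshima (2010). Our lower bounds use Gaussian priors and a standard change of measure.

### 1.2 Our contributions

Our main result (Theorems 1 and 2) is the sharp threshold for Gaussian classes with a common covariance. It lowers the required squared separation from order $p$ to order $(p\log K)^{1/2}$, with the optimal constant. It allows $K=e^{o(p)}$, unbalanced classes, and a number of spikes proportional to $n-K$. The exact cost of not knowing the spikes is the factor $(n-K)/(n-K-m)$. The optimal rule also remains asymptotically perfect under the original assumptions of Kim et al. (2024).

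We then allow each class its own distribution. Theorem 3 gives the sharp threshold in this case, without assuming normality or independent coordinates. Proposition 1 answers the question on unequal tail eigenvalues raised in Sect. 6 of Kim et al. (2024).

Section 2 describes the models. Sections 3 and 4 treat common and heterogeneous covariances, and Sect. 5 treats a fixed number of classes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Data models

We observe independent vectors $X_{kj}\in\mathbb R^p$, where $X_{k1},\dots,X_{kn_k}$ come from class $k$ with mean $\mu_k$. Put $n=\sum_k n_k$ and $N=n-K$, and let $K_s$ be the number of classes of size $s$. Maxima over $s$ run over the sizes that occur. All parameters may depend on $p$, and limits are taken as $p\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

Let $O_k$ be an $n_k\times(n_k-1)$ matrix whose columns are orthonormal and sum to zero. Set $W_k=[X_{k1},\dots,X_{kn_k}]O_k$ and $W=[W_1,\dots,W_K]$, so that $S_W=WW'$ is the within-class scatter matrix. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ be the eigenvalues of $W'W$, and let $\hat u_i$ be the left singular vectors of $W$.

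Each model has an unknown $m$-dimensional leading subspace $\mathcal U$, with orthonormal basis $U$. We write $v=(a,b)$ for the coordinates of a vector in $\mathcal U$ and $\mathcal U^\perp$, and call $b$ its tail part. Likewise $W=\binom AB$. For an independent test observation $Y$ with class $\pi(Y)$, the separation and the risk are
$$\Delta^2=\min_{k\ne l}\|P_{\mathcal U^\perp}(\mu_k-\mu_l)\|^2,\qquad \mathcal R(\phi)=\max_{y}\mathbb P\{\phi(Y)\ne y\mid \pi(Y)=y\}.$$
The probability includes the training data. Thus $\mathcal R(\phi)\to0$ means asymptotically perfect classification for all choices of class probabilities.

**Assumption 1** (Many small classes) $K\to\infty$, $\log K=o(p)$, $1\le n_k\le C$ and $N\ge cK$.

**Assumption 2** (Common spiked covariance) Class $k$ is $\mathcal N(\mu_k,\Sigma)$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ of $\Sigma$ satisfy
$$\lambda_m\ge c\sqrt p,\qquad \lambda_{m+1}\le C,\qquad \kappa:=\sum_{i>m}\lambda_i\ge cp$$
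for some $1\le m\le(1-c)N$. The first $m$ eigenvectors span $\mathcal U$, and $\omega^2:=\sum_{i>m}\lambda_i^2$.

Assumption 2 implies $\omega^2\asymp p$. It puts no upper bound on the spikes or on the mean differences, and it requires no gaps between the spikes.

### 2.2 Second data piling

For a fixed design, Kim et al. (2024) consider $(K-1)$-dimensional subspaces $\mathcal H$ of the span of the centered training data. They call $\mathcal H$ an *SDP subspace* if $\|P_{\mathcal H}(Y-Y^*)\|=o_P(\sqrt p)$ for independent test observations $Y,Y^*$ from the same class. Their estimator uses the ridge parameter $-\hat\kappa$, where
$$\hat\kappa=\frac1{N-m}\sum_{i=m+1}^N\hat\lambda_i,$$
and discards the non-leading eigenvectors of $S_W$ that have nonzero eigenvalues. With many classes these eigenvectors can carry nearly all of the signal, so we retain them.

## 3 The sharp threshold under a common covariance

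### 3.1 A negatively ridged nearest centroid rule

For $\rho<\hat\lambda_m$, define
$$Q_\rho=I_p-\sum_{i=1}^m\frac{\hat\lambda_i}{\hat\lambda_i-\rho}\,\hat u_i\hat u_i'. \tag{1}$$
For $\rho\neq0$ this is a multiple of the inverse of the rank-$m$ part of $S_W$ with ridge parameter $-\rho$. The following deterministic lemma describes its action. A dagger denotes the Moore–Penrose inverse.

**Lemma 1** *Let $W=\binom AB$, where $A$ is $m\times N$, $m<N$ and $\sigma^2:=\lambda_{\min}(AA')>0$. Let $V$ be an orthonormal basis of the row space of $A$. For a real number $\kappa$, put $E=B'B-\kappa I_N$ and $\theta=\|EV\|$, and suppose that $\|E\|\le\sigma^2/8$.*

(i) *We have $\big|\sum_{i>m}\hat\lambda_i-\operatorname{tr}\{B(I-VV')B'\}\big|\le 2m\theta^2/\sigma^2$.*

(ii) *If $|\rho-\kappa|\le\sigma^2/8$, then for every $v=(a,b)$, with $h=A^\dagger a$ and an absolute constant $C$,*
$$\big|v'Q_\rho v-\|b-Bh\|^2+\rho\|h\|^2\big|\le \frac C{\sigma^2}\big\{(\theta+|\rho-\kappa|)^2\|h\|^2+\|B'b\|^2\big\}.$$

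In effect, $Q_\rho$ cancels the leading part of $v$ by subtracting the combination $Wh$ of training contrasts. This adds noise $Bh$ of squared length about $\kappa\|h\|^2$, and the choice $\rho=\kappa$ removes the resulting bias.

If two means differ greatly along $\mathcal U$, however, then $h$ is large and the corrected distance is highly variable. We therefore take $\rho$ slightly below $\hat\kappa$, which leaves a penalty on $\|h\|^2$. Put
$$\beta=\frac N{N-m},\qquad t=\hat\kappa\min\{1,N^{1/4}p^{-1/2}\},$$
and let $\phi_{\rm NR}(Y)$ be the class that minimizes
$$S_k=(Y-\bar X_k)'Q_{\hat\kappa-t}(Y-\bar X_k)-\frac{\hat\kappa+(\beta-1)t}{n_k}. \tag{2}$$
The quadratic term in $Y$ is common to all classes, so the rule is linear. Define
$$\Delta_{\rm hom}^2=2\beta\omega\max_s w_s\sqrt{\log K_s},\qquad w_s^2=\frac2s+\frac1{s^2}. \tag{3}$$

**Theorem 1** *Under Assumptions 1 and 2, if $\Delta^2\ge(1+\epsilon)\Delta^2_{\rm hom}$ for a fixed $\epsilon>0$, then $\mathcal R(\phi_{\rm NR})\to0$.*

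We have $\Delta^2_{\rm hom}\asymp(p\log K)^{1/2}=o(p)$. The separation of order $p$ assumed by Kim et al. (2024) therefore suffices for every subexponential number of classes.

The number of spikes need not be known. With probability tending to one, it equals the number of indices $i$ for which $\hat\lambda_i-\hat\lambda_N>\sqrt pN/\min(p,N)^{1/4}$. This follows from Weyl's inequality and (A2).

### 3.2 Optimality

**Theorem 2** *Fix $\epsilon\in(0,1)$. Let the class sizes and the numbers $m,\lambda_1,\dots,\lambda_p$ be as in Assumptions 1 and 2, and suppose that $N\lambda_m/p\to\infty$. For every sequence of rules $\phi$, possibly randomized, there are Gaussian models with a common covariance whose eigenvalues are $(1+o(1))\lambda_i$ uniformly in $i$, such that*
$$\Delta^2\ge(1-\epsilon)\Delta^2_{\rm hom}\qquad\text{and}\qquad\mathcal R(\phi)\to1.$$

The extra condition holds whenever the spikes are at least of order $p$, as in Kim et al. (2024). In that model (3) is therefore the exact threshold, and no nonlinear rule improves on it. If $\Sigma$ is known, the same proofs give (3) with $\beta=1$: take $h_k=0$ in the first and $\Theta=0$ in the second. For example, $N/2$ unknown spikes exactly double the required squared separation.

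## 4 The sharp threshold under heterogeneous covariances

**Assumption 3** (Heterogeneous classes) The dimension $m$ is fixed and all $n_k\ge2$. An observation from class $k$ is $\mu_k+(a,e)$, where $a$ and $e$ are centered and
$$\mathbb E_k\|a\|^4\le Cp^2,\qquad \frac1K\sum_k\operatorname{Cov}_k(a)\succeq cpI_m,\qquad \mathbb E_k\exp(x'e)\le\exp(x'\Psi_kx/2)\ \text{ for all }x.$$
Here $\|\Psi_k\|\le C$ and $\omega^2:=\max_k\operatorname{tr}\Psi_k^2\ge cp$.

For Gaussian classes we may take $\Psi_k=\operatorname{Cov}_k(e)$. In general, $a$ and $e$ may be dependent, and so may the coordinates of $e$. The classes may have different spikes within $\mathcal U$ and unrelated tails.

A single ridge parameter cannot correct unequal noise levels, so we use an oblique projection. Assign each class independently and uniformly to one of three folds. Let $\hat U_i$ contain the $m$ leading eigenvectors of the within-class scatter matrix of fold $i$. For a class $k$ in fold 3, put
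$$\Pi_k=I_p-\hat U_1(\hat U_2'\hat U_1)^{-1}\hat U_2',$$
and define $\Pi_k$ cyclically for the other folds. Set $\Pi_k=I_p$ if this expression is undefined. Write $v_{kj}=Y-X_{kj}$.

**Lemma 2** *Under Assumptions 1 and 3, uniformly in $k,j,l$,*
$$|v_{kj}'(\Pi_k-P_{\mathcal U^\perp})v_{kl}|=O_P(p^{-1/2})\,\|v_{kj}\|\,\|v_{kl}\|.$$

The rate $p^{-1/2}$ holds however slowly $K$ grows, because the estimation errors of different folds are nearly orthogonal. Let $\phi_{\rm OP}(Y)$ be the class that minimizes
$$\tilde S_k=\frac1{n_k(n_k-1)}\sum_{j\ne l}v_{kj}'\Pi_kv_{kl}+\frac{(\log K)^{1/4}}{\sqrt p}\sum_j\|v_{kj}\|^2, \tag{4}$$
and define
$$\Delta^2_{\rm het}=2\omega\max_s\tilde w_s\sqrt{\log K_s},\qquad \tilde w_s^2=\frac2s+\frac1{s(s-1)}. \tag{5}$$

**Theorem 3** *Let Assumption 1 hold with all $n_k\ge2$, and fix $\epsilon\in(0,1)$.*

(i) *Under Assumption 3, if $\Delta^2\ge(1+\epsilon)\Delta^2_{\rm het}$, then $\mathcal R(\phi_{\rm OP})\to0$.*

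(ii) *For every fixed $m$, every sequence $\omega^2\asymp p$ and every sequence of rules $\phi$, there are Gaussian models satisfying Assumption 3 with these $m$ and $\omega$, such that $\Delta^2\ge(1-\epsilon)\Delta^2_{\rm het}$ and $\mathcal R(\phi)\to1$.*

For fixed $m$ we have $\beta\to1$. The whole cost of heterogeneity is thus the replacement of $1/s^2$ in (3) by $1/\{s(s-1)\}$ in (5).

## 5 Second data piling with a fixed number of classes

We return to the asymptotic regime of Kim et al. (2024), now with unequal tails.

**Assumption 4** (Fixed design) The numbers $K$, $n_k$ and $m<N$ are fixed. An observation from class $k$ is $\mu_k+(a,e)$, where $a$ and $e$ are centered, $\mathbb E_k\|a\|^2\le Cp$, $\|\operatorname{Cov}_k(e)\|\le C$, and $\|e\|^2/p\to\tau_k^2>0$ in probability. Moreover, $\|\mu_k-\mu_l\|^2\le Cp$, $\Delta^2\ge cp$ and $p/\lambda_{\min}(AA')=O_P(1)$.

When $N>m$, as their estimator requires, Assumptions 1–4 of Kim et al. (2024) imply this assumption with equal $\tau_k$. The convergence of $\|e\|^2/p$ is the law of large numbers for $\rho$-mixing scores (Jung & Marron, 2009). The matrix $AA'/p$ is the almost surely nonsingular matrix $\mathbf\Phi$ of their Lemma 4.

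**Proposition 1** *Let Assumption 4 hold.*

(i) *If $\tau_1=\dots=\tau_K$, then $\mathcal R(\phi_{\rm NR})\to0$.*

(ii) *Let the $\tau_k$ be arbitrary. Suppose that, for every $k$, $n_k\ge2$ and the $(n_k-1)$th largest eigenvalue of the covariance of class $k$ is bounded. Put $\hat\tau_k^2=\lambda_{\min}(W_k'W_k)/p$, and let $\tilde Q$ be (1) computed from $[W_1/\hat\tau_1,\dots,W_K/\hat\tau_K]$ with $\rho=p$. Then*
$$\mathcal H=\operatorname{span}\{\tilde Q(\bar X_k-\bar X_K):k<K\}$$
*is an SDP subspace, and the rule minimizing $(Y-\bar X_k)'\tilde Q(Y-\bar X_k)-p\hat\tau_k^2/n_k$ has risk tending to zero.*

Part (i) shows that $\phi_{\rm NR}$ retains the guarantee of Theorem 4 of Kim et al. (2024). Part (ii) confirms their expectation that an SDP subspace can be estimated under unequal tails. Its condition says that a class with $m_k$ spikes has at least $m_k+2$ observations. The rule uses $Y$ only through $P_{\mathcal H}Y$ and needs no data splitting.

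## 6 Conclusion

With many small classes, asymptotically perfect classification has a sharp threshold of order $(p\log K)^{1/2}$. Unknown spikes and unequal tails each change its constant in an explicit way.

The constants concern the worst class, or equivalently the worst class probabilities. We have not determined the constant for the error averaged over equally likely classes. We have also not treated heterogeneous tails together with a number of spikes proportional to $N$. All results are asymptotic, and the finite-sample choice of the penalties in (2) and (4) remains to be studied.

## Appendix A Technical details and proofs

Throughout, $\ell=\log K$ and $q=p-m$. In statements indexed by a class $k$, the factors $O_P(\cdot)$ and $o_P(\cdot)$ are uniform in $k$.

For the upper bounds it suffices to show that the error vanishes along an arbitrary sequence of true labels $y$. We write $\nu_k$ for the tail part of $\mu_y-\mu_k$. We also put $u_k=\log K_{n_k}+\sqrt\ell$. Under Assumption 1,
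$$\sum_ke^{-u_k}\le Ce^{-\sqrt\ell}\to0,\qquad \sqrt{u_k}\le\sqrt{\log K_{n_k}}+\ell^{1/4},\qquad \max_k u_k=o(\sqrt{p\ell}). \tag{A1}$$

### A.1 Probabilistic tools

We use three standard facts.

**(F1)** Let $z$ be standard Gaussian, let $H$ be symmetric, and put $Z=z'Hz-\operatorname{tr}H$. Then
$$\log\mathbb Ee^{xZ}\le \frac{x^2\|H\|_F^2}{1-2|x|\|H\|}\qquad\text{for }2|x|\|H\|<1.$$
Any variable $Z$ obeying this bound satisfies $\mathbb P(\pm Z>2\|H\|_F\sqrt u+2\|H\|u)\le e^{-u}$ (Boucheron et al., 2013, Chap. 2).

**(F2)** If $Z$ is a standard Gaussian matrix with $d$ columns, then
$$\|Z'HZ-(\operatorname{tr}H)I_d\|=O_P(\|H\|_F\sqrt d+\|H\|d).$$
This follows from (F1) and a $1/4$-net of the unit sphere with at most $9^d$ points.

**(F3)** Let $G$ be an $m\times N$ standard Gaussian matrix with $m\le(1-c)N$ and $N\to\infty$. With probability tending to one, all eigenvalues of $GG'$ are of order $N$ (Davidson & Szarek, 2001, Theorem II.13). Also,
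$$\operatorname{tr}(GG')^{-1}=\beta-1+O_P(N^{-1/2}).$$
Indeed, each diagonal entry of $(GG')^{-1}$ is distributed as $1/\chi^2_{N-m+1}$, with mean $1/(N-m-1)$ and standard deviation $O(N^{-3/2})$.

Both lower bounds reduce to the following lemma.

**Lemma 3** *Let $J$ be uniform on $\{1,\dots,L\}$, where $L\to\infty$. Given $J=j$, we observe a vector with law $P_j=\mathcal N(0,\Omega_j)$. For some $\Omega_0\succ0$, put $T_j=\Omega_0^{-1/2}(\Omega_j-\Omega_0)\Omega_0^{-1/2}$. Suppose that $\max_j\|T_j\|\to0$ and $\max_j\|T_j\|_F^2\le4(1-\delta)\log L$ for a fixed $\delta>0$. Then $\mathbb P(\hat J=J)\to0$ uniformly over all, possibly randomized, estimators $\hat J$.*

*Proof of Lemma 3* Let $P_0=\mathcal N(0,\Omega_0)$. Under $P_j$, the variable $\log(dP_j/dP_0)$ is distributed as $\{z'T_jz-\log\det(I+T_j)\}/2$. Its mean is $(1/4+o(1))\|T_j\|_F^2$ and its variance is $\|T_j\|_F^2/2$. By Chebyshev's inequality, it exceeds $(1-\delta/2)\log L$ with probability $o(1)$, uniformly in $j$. Hence
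$$P_j(\hat J=j)\le o(1)+L^{1-\delta/2}P_0(\hat J=j).$$
Averaging over $j$ gives $\mathbb P(\hat J=J)\le o(1)+L^{-\delta/2}$. □

### A.2 Proofs of main results

#### Proof of Lemma 1

Rotate $\mathbb R^N$ so that $V=\binom I0$, $A=[A_1,0]$ and $B=[B_1,B_2]$. Then
$$H:=W'W-\kappa I=\operatorname{diag}(A_1'A_1,0)+E.$$
Let $D$ be the diagonal matrix of the $m$ largest eigenvalues of $H$, with orthonormal eigenvectors $\binom{P_1}{P_2}$. Weyl's inequality gives $D\succeq(7\sigma^2/8)I$.

The lower block of the eigenvector equation is $P_2D=E_{21}P_1+E_{22}P_2$. It yields $\|P_2\|\le4\theta/(3\sigma^2)\le1/6$. Thus $P_1$ is invertible, and $R=P_2P_1^{-1}$ satisfies $\|R\|\le2\theta/\sigma^2\le1/4$.

The upper block gives $H_{11}+E_{12}R=P_1DP_1^{-1}$. Therefore
$$\operatorname{tr}H-\operatorname{tr}D=\operatorname{tr}E_{22}-\operatorname{tr}(E_{12}R).$$
Since $|\operatorname{tr}(E_{12}R)|\le m\theta\|R\|$, part (i) follows.

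For (ii), note that $\hat\lambda_m>\rho$. By the singular value decomposition, $v'Q_\rho v$ is the minimum of $\|v-Wg\|^2-\rho\|g\|^2$ over $g$ in the span of the $m$ leading right singular vectors of $W$. This span is the range of $\bar R=\binom IR$. With $F=\bar R'(B'B-\rho I)\bar R$, we obtain
$$v'Q_\rho v=\min_x\{\|a-A_1x\|^2+\psi(x)\},\qquad \psi(x)=\|b\|^2-2b'B\bar Rx+x'Fx.$$
Since $\|B'B-\rho I\|\le\sigma^2/4$,
$$\|F-(B_1'B_1-\rho I)\|\le2\theta\|R\|+\frac{\sigma^2}4\|R\|^2\le\frac{5\theta^2}{\sigma^2}.$$
It follows that $\|F\|\le2(\theta+|\rho-\kappa|)\le\sigma^2/2$.

Put $x_0=A_1^{-1}a$, so that $h=(x_0,0)$. Completing the square around $x_0$ gives
$$v'Q_\rho v=\psi(x_0)-d'(A_1'A_1+F)^{-1}d,\qquad d=Fx_0-\bar R'B'b.$$
The subtracted term lies between $0$ and $2\|d\|^2/\sigma^2$. Finally,
$$\big|\psi(x_0)-\|b-Bh\|^2+\rho\|h\|^2\big|\le2\|B'b\|\,\|R\|\,\|h\|+\frac{5\theta^2}{\sigma^2}\|h\|^2.$$
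Together these bounds prove (ii). □

#### Proof of Theorem 1

Choose coordinates in which $\Sigma=\operatorname{diag}(\Lambda,\Psi)$. The columns of $W$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $Y$ and of the sample class means. Thus $A=\Lambda^{1/2}G$ with $G$ standard Gaussian, and $B$ is independent of $G$. Write
$$v_k=Y-\bar X_k=(a_k,b_k),\qquad b_k=\nu_k+e_0-e_k,\qquad h_k=A^\dagger a_k,$$
where $e_0\sim\mathcal N(0,\Psi)$ and $e_k\sim\mathcal N(0,\Psi/n_k)$.

*Step 1: applying Lemma 1.* We claim that
$$\sigma^{-2}=O_P\{(\sqrt pN)^{-1}\},\qquad\|E\|=O_P(\sqrt{pN}+N),\qquad\theta=O_P(\sqrt{pN}). \tag{A2}$$
The first two bounds follow from (F3) and (F2).

For the third, condition on $A$. The blocks $B_1,B_2$ in the proof of Lemma 1 are then independent, with independent $\mathcal N(0,\Psi)$ columns. Since $m\le p$, (F2) gives $\|B_1'B_1-\kappa I\|=O_P(\sqrt{pm})$ and hence $\|B_1\|^2=O_P(p)$. Given $B_1$, the rows of $B_2'B_1$ are independent $\mathcal N(0,B_1'\Psi B_1)$ vectors of dimension $m\le N$. Thus $\|B_2'B_1\|=O_P(\sqrt{pN})$, which proves (A2).

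In particular, $\|E\|/\sigma^2=o_P(1)$. Lemma 1(i) and (F1) give $\hat\kappa=\kappa+O_P(\sqrt p)$. Put $\eta=\sqrt{\ell/N}$. Since $N\asymp K$ and $\ell=o(p)$,
$$t/\sqrt{p\ell}\xrightarrow{P}\infty,\qquad t\eta=o_P(\sqrt{p\ell}),\qquad t=O_P(\sqrt{pN}). \tag{A3}$$

Given $b_k$, the vector $B'b_k$ is $\mathcal N\{0,(b_k'\Psi b_k)I_N\}$. By (F1) and a union bound,
$$\|B'b_k\|^2=O_P(N)\|b_k\|^2=O_P(N)(p+\|\nu_k\|^2).$$
Lemma 1(ii) now yields
$$v_k'Q_{\hat\kappa-t}v_k=\|b_k-Bh_k\|^2-(\kappa-t)\|h_k\|^2+O_P(1)\Big\{\sqrt p\,(1+\|h_k\|^2)+\frac{\|\nu_k\|^2}{\sqrt p}\Big\}. \tag{A4}$$

*Step 2: the vectors $h_k$.* Since $A^\dagger\Lambda^{1/2}=G^\dagger$, we can write
$$h_k=f_k+\xi_0-\xi_k,\qquad f_k=A^\dagger U'(\mu_y-\mu_k).$$
Given $G$, the vectors $\xi_0\sim\mathcal N(0,\Xi)$ and $\xi_k\sim\mathcal N(0,\Xi/n_k)$ are independent, where $\Xi=G^\dagger(G^\dagger)'$. By (F3), $\|\Xi\|=O_P(1/N)$ and $\operatorname{tr}\Xi=\beta-1+O_P(N^{-1/2})$. The Gaussian tail bound, (F1) and a union bound give
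$$\|\xi_0\|^2=\beta-1+O_P(\eta),\qquad\|\xi_k\|^2=\frac{\beta-1}{n_k}+O_P(\eta),$$
$$\xi_0'\xi_k=O_P(\eta),\qquad|f_k'\xi_0|+|f_k'\xi_k|=O_P(\eta)\|f_k\|.$$
In particular,
$$\|h_k\|^2=(\beta-1)(1+1/n_k)+\|f_k\|^2+O_P(\eta)(1+\|f_k\|^2). \tag{A5}$$

*Step 3: expanding the scores.* Let $\mathcal F$ be generated by the leading coordinates of all observations, including $Y$. Put
$$\zeta_0=e_0-B\xi_0,\qquad\zeta_k=e_k+B(f_k-\xi_k),$$
so that $b_k-Bh_k=\nu_k+\zeta_0-\zeta_k$. Given $\mathcal F$, the pair $(\zeta_0,\zeta_k)$ is centered Gaussian with covariance $\Gamma_k\otimes\Psi$. Here $\Gamma_k$ is $\operatorname{diag}(1,1/n_k)$ plus the Gram matrix of $-\xi_0$ and $f_k-\xi_k$. By Step 2,
$$\Gamma_k=\beta\operatorname{diag}(1,1/n_k)+O_P(1)(\eta+\|f_k\|^2). \tag{A6}$$

Let $Z_0$ and $Z_k$ be $\|\zeta_0\|^2$ and $\|\zeta_0-\zeta_k\|^2-\|\zeta_0\|^2$, respectively, each minus its conditional mean. Then
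$$\|b_k-Bh_k\|^2-\kappa\|h_k\|^2=\|\nu_k\|^2+2\nu_k'(\zeta_0-\zeta_k)+Z_0+Z_k+\kappa(1+1/n_k).$$
By the Gaussian tail bound, the linear term is $O_P(1)\|\nu_k\|\{\ell(1+\|f_k\|^2)\}^{1/2}$. This is at most
$$O_P\{(\ell/p)^{1/4}\}\big\{\|\nu_k\|^2+\sqrt{p\ell}\,(1+\|f_k\|^2)\big\}.$$
Combining this with (2) and (A3)–(A5) gives
$$S_k=S_*+\|\nu_k\|^2+t\|f_k\|^2+Z_k+o_P(1)\big\{\|\nu_k\|^2+\sqrt{p\ell}\,(1+\|f_k\|^2)\big\}, \tag{A7}$$
where $S_*=Z_0+\kappa+(\beta-1)t$ does not depend on $k$.

*Step 4: the union bound.* Given $\mathcal F$, the variable $Z_k$ is a centered Gaussian quadratic form with matrix $H_k\otimes\Psi$, where
$$H_k=\Gamma_k^{1/2}M\Gamma_k^{1/2},\qquad M=\begin{pmatrix}0&-1\\-1&1\end{pmatrix}.$$
We have $\|H_k\|_F^2=\operatorname{tr}\{(M\Gamma_k)^2\}$ and $\operatorname{tr}[\{M\operatorname{diag}(1,1/s)\}^2]=w_s^2$. Hence (A6) gives
$$\|H_k\|_F\le\beta w_{n_k}+O_P(1)(\eta+\|f_k\|^2).$$
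By (F1) and (A1), with probability tending to one, for all $k$,
$$-Z_k\le2\|H_k\|_F(\omega\sqrt{u_k}+Cu_k)\le\Delta^2_{\rm hom}+o_P(\sqrt{p\ell})+O_P(\sqrt{p\ell})\|f_k\|^2.$$

By (A3), the term $t\|f_k\|^2$ in (A7) dominates every other term containing $f_k$. For the true class, $\nu_y=0$, $f_y=0$ and $Z_y=O_P(\sqrt p)$. Since $\Delta^2_{\rm hom}\asymp\sqrt{p\ell}$,
$$\min_{k\ne y}(S_k-S_y)\ge\{1-o_P(1)\}\Delta^2-\{1+o_P(1)\}\Delta^2_{\rm hom}.$$
The right side is positive with probability tending to one. □

#### Proof of Theorem 2

We construct a prior under which the model meets the requirements of the theorem, but the test label cannot be recovered.

*Step 1: the prior.* Let $r$ attain the maximum in (3), so that $\log K_r\asymp\ell$. Put $L=\lfloor K_r/\log K_r\rfloor$. Then $L=o(N)$ and $\log L\sim\log K_r$. Label $L$ classes of size $r$ as $1,\dots,L$ and call them *close*. Call the other classes *remote*. Set
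$$d=\frac{(1-\epsilon/2)\Delta^2_{\rm hom}}{\omega^2}\to0,\qquad d_0=\frac{rd}{2r+1},\qquad d_1=\frac{(r+1)d}{2r+1}.$$
Choose $N_0=o(N)$ with $N_0\lambda_m/p\to\infty$. Let $\Lambda$ and $\Psi$ be the diagonal matrices of the prescribed leading and tail eigenvalues.

Draw $J$ uniformly from the close classes. Independently, draw a $q\times m$ matrix $\Theta$ with independent $\mathcal N(0,1/N_0)$ entries. Given these, draw independent vectors
$$\gamma_J\sim\mathcal N(0,d_0\Psi),\qquad\gamma_k\sim\mathcal N(0,d_1\Psi)\ \ (k\ne J\text{ close}),\qquad\gamma_k\sim\mathcal N(0,\varsigma I)\ \ (k\text{ remote}),$$
where $\varsigma=\varsigma_p$ will be large. An observation from class $k$ is
$$\big(\Lambda^{1/2}g,\ \Psi^{1/2}(\gamma_k+\Theta g+z)\big),$$
with independent standard Gaussian vectors $g$ and $z$. The test observation comes from class $J$.

*Step 2: the model meets the requirements.* The common covariance is
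$$\Sigma=F\operatorname{diag}(\Lambda,\Psi)F',\qquad F=\begin{pmatrix}I&0\\\Psi^{1/2}\Theta\Lambda^{-1/2}&I\end{pmatrix}.$$
Since $\|\Theta\|^2=O_P(p/N_0)=o_P(\lambda_m)$, we have $\|F-I\|=o_P(1)$. By the Courant–Fischer theorem, the eigenvalues of $\Sigma$ are $\{1+o_P(1)\}\lambda_i$, uniformly in $i$.

Every mean difference $x$ has its first $m$ coordinates equal to zero. For the leading eigenspace $\mathcal U$ of $\Sigma$, this gives
$$\lambda_m(\Sigma)\|P_{\mathcal U}x\|^2\le x'\Sigma x\le C(1+\|\Theta\|^2)\|x\|^2.$$
Thus $\|P_{\mathcal U^\perp}x\|^2=\{1-o_P(1)\}\|x\|^2$, uniformly over the mean differences.

The squared distance between two close means is distributed as $z'\Psi^2z$ times either $d_0+d_1=d$ or $2d_1\geq d$. By (F1) and $\ell=o(p)$, all these squared distances are at least $\{1-o_P(1)\}d\omega^2$. For large enough $\varsigma$, the same holds for pairs involving a remote class. Hence $\Delta^2\ge(1-\epsilon)\Delta^2_{\rm hom}$ with prior probability tending to one.

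*Step 3: reduction to Lemma 3.* The data are equivalent to

- the contrasts $(G,\Theta G+Z)$, where $G$ and $Z$ are standard Gaussian with $N$ columns;
- the class averages $(\bar g_k,\gamma_k+\Theta\bar g_k+\bar z_k)$;
- the test observation $(\bar g_0,\gamma_J+\Theta\bar g_0+\bar z_0)$.

For remote $k$, replace $\gamma_k+\Theta\bar g_k+\bar z_k$ by $\gamma_k$. For fixed $p$, the resulting change in the joint law of $J$ and the data tends to zero in total variation as $\varsigma\to\infty$. Choose $\varsigma$ large enough that this change is at most $1/p$. After the replacement, the remote averages are independent of everything else and can be discarded.

Condition on the contrasts and on $\bar g_0,\dots,\bar g_L$. The label $J$ remains uniform. The rows of $\Theta$ are now independent Gaussian vectors with known means and covariance $\Xi=(GG'+N_0I)^{-1}$. After subtracting their known means, the remaining $L+1$ vectors in $\mathbb R^q$ have law $\mathcal N(0,\Omega_j)$ given $J=j$, where
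$$\Omega_j=\Gamma\otimes I_q+H_j\otimes\Psi,\qquad\Gamma=D+[\bar g_k'\Xi\bar g_l]_{k,l=0}^L,\qquad D=\operatorname{diag}(1,1/r,\dots,1/r).$$
Here $H_j$ is obtained from $H_0=\operatorname{diag}(d_0,d_1,\dots,d_1)$ by setting the entries $(0,j)$, $(j,0)$ and $(j,j)$ equal to $d_0$. Define $\Omega_0$ by the same formula with $H_0$.

By (F3) and $N_0=o(N)$, we have $\|\Xi\|=O_P(1/N)$ and $\operatorname{tr}\Xi=\beta-1+o_P(1)$. Since $L=o(N)$, (F2) gives
$$\|D^{-1/2}\Gamma D^{-1/2}-\beta I\|=o_P(1).$$
Therefore $\Omega_0\succeq\{1-o_P(1)\}\beta D\otimes I_q$. Also,
$$\|D^{-1/2}(H_j-H_0)D^{-1/2}\|_F^2=r^2(d_1-d_0)^2+2rd_0^2=d^2/w_r^2.$$
The matrices of Lemma 3 thus satisfy $\max_j\|T_j\|=O_P(d)=o_P(1)$ and
$$\max_j\|T_j\|_F^2\le\{1+o_P(1)\}\frac{d^2\omega^2}{\beta^2w_r^2}=\{4+o_P(1)\}(1-\epsilon/2)^2\log L.$$

Applying Lemma 3 conditionally, on an event of probability tending to one, gives $\mathbb P\{\phi(Y)=J\}\to0$ under the prior. By Step 2, there is then a sequence of realizations of $(J,\Theta,\gamma_1,\dots,\gamma_K)$ that meets the requirements and for which class $J$ is classified correctly with probability tending to zero. □

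#### Proof of Lemma 2

By symmetry, consider the classes in fold 3. For $i=1,2$, let $W_{(i)}=\binom{A_i}{B_i}$ be the contrast matrix of fold $i$.

The matrix $A_iA_i'$ is a sum of $K$ independent terms whose entries have second moments $O(p^2)$. Its mean is at least $(cpK/3)I_m$. By Chebyshev's inequality, $\lambda_{\min}(A_iA_i')\ge cpK/4$ with probability tending to one.

Now condition on the folds. For fixed unit vectors $x$ and $h$, the variable $x'B_ih$ is a linear combination of the independent variables $x'e_{kj}$, with a coefficient vector of unit length. It is therefore sub-Gaussian with a bounded variance proxy. Using $1/4$-nets, we obtain, for each fixed subspace $\mathcal E$,
$$\mathbb P\big\{\|P_{\mathcal E}B_i\|>C(\dim\mathcal E+K+u)^{1/2}\big\}\le e^{-u}. \tag{A8}$$
In particular, $\|B_i\|^2=O_P(p+K)=o_P(pK)$.

Let $\hat V_i$ contain the $m$ leading right singular vectors of $W_{(i)}$. The smallest singular value of $A_i\hat V_i$ is at least $\lambda_{\min}^{1/2}(A_iA_i')-\|B_i\|$, which is of order $\sqrt{pK}$. Hence $\hat U_i$ has the same range as $\binom I{R_i}$, where $R_i=B_i\hat V_i(A_i\hat V_i)^{-1}$, and
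$$\|R_i'x\|\le O_P\{(pK)^{-1/2}\}\|B_i'x\|\qquad\text{for all }x.$$
This gives $\|R_i\|=o_P(1)$.

The range of $R_1$ is independent of $B_2$ and has dimension at most $m$. By (A8), $\|R_2'R_1\|=O_P(p^{-1/2})$. For $k$ in fold 3, the tail part $b$ of $v_{kj}$ is independent of $B_1$ and $B_2$. Applying (A8) to its span with $u=2\ell$ gives $\|R_i'b\|=O_P(p^{-1/2})\|b\|$, uniformly in $k$ and $j$.

Finally, $\Pi_k$ depends only on the ranges of $\hat U_1$ and $\hat U_2$. For $v=(a,b)$ and $\tilde v=(\tilde a,\tilde b)$, we therefore have
$$v'\Pi_k\tilde v-b'\tilde b=a'\tilde a-(a+R_1'b)'(I+R_2'R_1)^{-1}(\tilde a+R_2'\tilde b).$$
Substituting the preceding bounds proves the lemma. □

#### Proof of Theorem 3

(i) Let $S_k^\circ$ be the first term of (4) with $P_{\mathcal U^\perp}$ in place of $\Pi_k$. By Lemma 2, with probability tending to one, the penalty in (4) exceeds the error of this replacement for every $k$. Since $\|v_{yj}\|^2=O_P(p)$, it follows that
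$$\tilde S_k\ge S_k^\circ\ \text{ for all }k,\qquad\tilde S_y=S_y^\circ+o_P(\sqrt{p\ell}).$$

Let $e_0$ and $e_{kj}$ be the tail noises of $Y$ and $X_{kj}$, and put $s=n_k$. Then
$$S_k^\circ=\|e_0\|^2+\|\nu_k\|^2+2\nu_k'(e_0-\bar e_k)+Z_k,\qquad Z_k=-2e_0'\bar e_k+\frac1{s(s-1)}\sum_{j\ne l}e_{kj}'e_{kl}.$$
For $k\ne y$, the linear term is $O_P(\sqrt\ell)\|\nu_k\|=o_P(1)\|\nu_k\|^2$.

The variable $Z_k$ is affine in each of the independent vectors $e_0,e_{k1},\dots,e_{ks}$. Replace them one at a time by centered Gaussian vectors with covariances $\Psi_y,\Psi_k,\dots,\Psi_k$. By Assumption 3, no replacement decreases $\mathbb Ee^{xZ_k}$, for any real $x$. The resulting variable is a centered Gaussian quadratic form whose matrix $H$ satisfies $\|H\|\le C$ and
$$2\|H\|_F^2=\frac{4\operatorname{tr}(\Psi_y\Psi_k)}s+\frac{2\operatorname{tr}\Psi_k^2}{s(s-1)}\le2\omega^2\tilde w_s^2.$$

By (F1) and (A1), we get $Z_y=O_P(\sqrt p)$ and $\max_k(-Z_k)\le\{1+o_P(1)\}\Delta^2_{\rm het}$. Hence
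$$\min_{k\ne y}(\tilde S_k-\tilde S_y)\ge\{1-o_P(1)\}\Delta^2-\{1+o_P(1)\}\Delta^2_{\rm het},$$
which proves (i).

(ii) Let the first $m$ coordinates span $\mathcal U$. In every class, let them be $\mathcal N(0,pI_m)$ and independent of the other coordinates, so that they carry no information. Let $r$ attain the maximum in (5), and set
$$d=\frac{(1-\epsilon/2)\Delta^2_{\rm het}}{\omega\sqrt q}\to0,\quad d_0=\frac{(r-1)d}{2r-1},\quad d_1=\frac{rd}{2r-1},\quad\tau^2=\frac{\omega}{\sqrt q\,(1+d_1-d_0)}.$$

Draw the test label $J$ uniformly from the $K_r$ classes of size $r$. In the tail coordinates, class $J$ has covariance $\tau^2(1+d_1-d_0)I_q$ and a mean drawn from $\mathcal N(0,\tau^2d_0I_q)$. Every other class has covariance $\tau^2I_q$ and an independent mean drawn from $\mathcal N(0,\tau^2d_1I_q)$. Assumption 3 holds with the given $\omega$. By (F1),
$$\Delta^2\ge\{1-o_P(1)\}d\tau^2q=\{1-o_P(1)\}(1-\epsilon/2)\Delta^2_{\rm het}.$$

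After integrating out the means, the tail data have a law $\mathcal N(0,\Omega_j)$ given $J=j$. Let $\Omega_0$ be their covariance when every class is generated like the classes other than $J$, and the test vector is independently $\mathcal N\{0,\tau^2(1+d_1)I_q\}$. Then $\Omega_0\succeq\tau^2I$ and $\Omega_j-\Omega_0=\tau^2H_j\otimes I_q$.

The matrix $H_j$ has zero diagonal, $r(r-1)$ entries equal to $d_0-d_1$, and $2r$ entries equal to $d_0$. Its other entries vanish. Consequently, $\|T_j\|=O(d)$ and
$$\|T_j\|_F^2\le q\{r(r-1)(d_1-d_0)^2+2rd_0^2\}=\frac{qd^2}{\tilde w_r^2}=4(1-\epsilon/2)^2\log K_r.$$
Apply Lemma 3 and select a realization of the prior, as in the proof of Theorem 2. □

#### Proof of Proposition 1

The tail noises of distinct observations are independent and have bounded covariances. Their inner products with each other and with the mean differences are therefore $O_P(\sqrt p)$. Write $W_k=\binom{A_k}{B_k}$. Since the columns of $O_k$ are orthonormal and sum to zero,
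$$B_k'B_k=p\tau_k^2I+o_P(p),\qquad B_k'B_l=o_P(p)\ \ (k\ne l),\qquad B'b_k=o_P(p), \tag{A9}$$
where $b_k$ is the tail part of $Y-\bar X_k$.

We first prove (ii). By eigenvalue interlacing, $A_k$ is within $O_P(1)$ of a matrix of rank at most $n_k-2$. It has $n_k-1$ columns, so $\lambda_{\min}(A_k'A_k)=O_P(1)$. Together with (A9), this gives $\hat\tau_k^2\to\tau_k^2$ in probability.

For the rescaled contrasts, Lemma 1 thus applies with $\kappa=\rho=p$, $\|E\|=o_P(p)$ and $\sigma^{-2}=O_P(1/p)$. Let $v=(a,b)$ be a fixed linear combination of the vectors $Y-\bar X_k$ and the columns of $\sqrt p\,U$. Then $\|h\|=O_P(1)$, and Lemma 1(ii) with (A9) gives $v'\tilde Qv=\|b\|^2+o_P(p)$. By polarization, any two such vectors satisfy
$$v'\tilde Q\tilde v=b'\tilde b+o_P(p). \tag{A10}$$
The score of class $k$ is therefore $\|\nu_k\|^2+p\tau_y^2+o_P(p)$. Since $\Delta^2\ge cp$, the risk tends to zero.

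Let $D$ have columns $\bar X_k-\bar X_K$, $k<K$. By (A10),
$$\|U'\tilde QD\|=o_P(\sqrt p),\qquad\lambda_{\min}(D'\tilde QD/p)\ge\min_k\tau_k^2/n_k-o_P(1).$$
Since $\|D\|=O_P(\sqrt p)$, the reciprocal of the smallest singular value of $\tilde QD$ is $O_P(p^{-1/2})$. Thus $\dim\mathcal H=K-1$ with probability tending to one, and $\|P_{\mathcal H}U\|=o_P(1)$.

The tail noise of a test observation is independent of $\mathcal H$, so its projection onto $\mathcal H$ is $O_P(1)$. Hence $\|P_{\mathcal H}(Y-Y^*)\|=o_P(\sqrt p)$. By (1), $\mathcal H$ lies in the span of the centered training data. This proves (ii).

For (i), apply Lemma 1 to $W$ with $\kappa=p\tau_1^2$. Its first part gives $\hat\kappa=\kappa+o_P(p)$, and $t=O_P(\sqrt p)$. Thus (A10) holds for $Q_{\hat\kappa-t}$, and $S_k=\|\nu_k\|^2+p\tau_1^2+o_P(p)$. □
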